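# Adjoint Vectors for Control Systems in Random Hölder Media: the Exponent 3/4

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Every version of the maximum principle has to say how the adjoint vector is carried along the optimal trajectory. The classical version [11] uses the derivative of the dynamics with respect to the state, and Clarke's version [3] uses the generalized Jacobian of a Lipschitz right-hand side. Sussmann [12] observed that the object to be differentiated is the *flow* of the reference vector field, and that the flow can be differentiable when the field is not. In this way he treated Snell's law, and a brachistochrone that crosses the axis.

In those problems the singularities lie on one line, and the flow can be computed by hand. We ask how far below Lipschitz regularity the idea reaches when the dynamics is singular everywhere.

**Example 1.1** Find the minimum-time trajectories of $\dot x=e^{V(x)}u$, $|u|\le1$, where $V$ is a realization of a fractional Brownian field on $\mathbb R^n$ with Hurst index $H$.

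**Example 1.2** Minimize $\int_a^b\big(\frac12\dot x^2+V(t,x)\big)dt$ over real-valued curves with given endpoints, where $V$ is such a field on $\mathbb R^2$.

**Example 1.3** In Example 1.2, take instead $V(t,x)=|x-\xi(t)|^\alpha$, where $0<\alpha<1$ and $\xi$ is an arbitrary $C^2$ curve.

In Example 1.3 the curve $\xi$ is a local minimizer, and the flow, with the cost added as a state variable, has a cusp along it. So no Hölder hypothesis can by itself give an adjoint equation. In the first two examples $V$ is nowhere differentiable, but it has not been designed to favor any curve. Still, a minimizer is chosen with full knowledge of $V$, and might find a groove like that of Example 1.3. We show that the exponent $3/4$ decides whether it does.

We consider systems $\dot x=f(t,x,u,V)$, with $f$ of class $C^1$ in $(t,x,V)$ and with compact convex velocity sets. The "medium" $V$ is a sum of independent layers of finite range, as in Definition 2.1, and need not be Gaussian. Roughly, a system is *regular* if the support function of its velocity set is smooth away from $p=0$ and no extremal velocity is at rest relative to the medium. Examples 1.1 and 1.2 both lead to regular systems. Our results are as follows.

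(I) *For a regular system in a medium of Hölder order $\alpha>3/4$, almost surely every local minimizer satisfies the maximum principle.* One null set serves for all initial points, $C^1$ terminal costs and closed targets. The adjoint equation is a Riemann–Stieltjes equation, driven by the derivative of the integral of $V$ along translates of the minimizer. For systems that are not regular, the adjoint vector exists as long as it stays in a compact part of the region where the regularity conditions hold (Theorem 4.2).

(II) *Along these minimizers the reference flow is differentiable, and the adjoint vector is transported by its differential*, as in [12] (Theorem 5.1).

(III) *The exponent $3/4$ cannot be lowered.* In Example 1.2 with $H<3/4$, almost surely every local minimizer lies in a groove whose profile has Hölder exponent exactly $4H/3$. The reference flow then has no multidifferential in the sense of [12], and the adjoint equation of (I) has no meaning (Theorem 6.1).

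Statement (III) does not exclude weaker forms of the Euler equation that involve no derivative of the flow. We do not decide the case $H=3/4$.

The exponent is predicted by the pinning heuristic of Larkin and Ovchinnikov [7]. Over a time $\ell$, the integral of the layer of scale $w$ fluctuates by $w^\alpha(w\ell)^{1/2}$, while a displacement of size $w$ costs $w^2/\ell$. These balance at $\ell=w^{1-2\alpha/3}$, with a gain of $w^{4\alpha/3}$ per unit time. The gain is negligible to first order precisely when $\alpha>3/4$.

That integration along a curve can smooth a vector field is the basic idea of regularization by noise, cf. Catellier and Gubinelli [1]. The closest work to ours is that of Colombo, Hess-Childs and Rowan [4]. They obtain almost sure well-posedness for a single uncontrolled equation, in media of the same kind, above the exponent $1/2$, and our Lemma 2.3 rests on the same averaging mechanism. Such a result does not apply to an optimal control, which depends on the medium. Scaling laws for minimizers in potentials that are independent at distinct lattice times were proved by Otto, Palmieri and Wagner [10] and by Dembin, Elboim and Peled [5]. Like [10], we discretize boundary values scale by scale. Maximum principles for signals that are rough in time, with coefficients smooth in the state, appear in [6]. For deterministic Hölder metrics, the regularity of geodesics was determined by Lytchak and Yaman [9].

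The main step of our proof is an induction on scales. It shows that an extremal, although it depends on every layer of the medium, stays for a time $w^{1/2}$ close to one of polynomially many curves that are independent of the layer of scale $w$.

## 2 Random media and integrals along curves

Write $w_k=2^{-k}$.

**Definition 2.1** A *medium of order* $\alpha\in(0,1)$ is a series $V=\sum_{k\ge0}V_k$ of random $C^4$ maps $\mathbb R^d\to\mathbb R^{d'}$ such that

- (M1) the $V_k$ are independent, and are centered for $k\ge1$;
- (M2) for some constant $R$ and all $k\ge1$, the restrictions of $V_k$ to two sets at distance greater than $Rw_k$ are independent;
- (M3) for every ball $B$, $\beta<\alpha$ and $q<\infty$, there is a $C$ such that $\mathbb E\sup_B|D^mV_k|^q\le Cw_k^{q(\beta-m)}$ for $k\ge1$, $m\le4$.

One example is $V_k(y)=w_k^\alpha\sum_{j\in\mathbb Z^d}c_{k,j}\psi(2^ky-j)$, with $\psi\in C_c^4$ and independent, centered, uniformly bounded coefficients.

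For another, let $\psi\ge0$ be smooth, radial and supported in the unit ball, with $\psi\ge1$ on the ball of radius $1/2$. Let $\mathcal W$ be white noise on $\mathbb R^d\times(0,\infty)$, and put
$$V_k(y)=\int_{w_k<r\le2w_k}r^{H-(d+1)/2}\,\psi\Big(\frac{y-y'}r\Big)\,\mathcal W(dy',dr),\qquad k\ge1 .$$
Define $V_0$ by the integral over $r>1$, after subtracting from the integrand its value at $y=0$. By scaling, $\mathbb E|V(y)-V(y')|^2=c|y-y'|^{2H}$, so $V-V(0)$ is Lévy's fractional Brownian field. The layers with $k\ge1$ are rescaled copies of one smooth stationary Gaussian field, so $V$ has order $H$. We call it the *fractional Brownian medium*. It is the field meant in Examples 1.1 and 1.2.

All our statements are local. Using countably many cutoff functions, we may therefore assume that the $V_k$ are supported in a fixed bounded set. Put $V^N=\sum_{k<N}V_k$ and $V^\infty=V$. By the Borel–Cantelli lemma, almost surely, for every $\beta<\alpha$,
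$$|D^mV_k|\le Cw_k^{\beta-m}\qquad(m\le4), \tag{2.1}$$
and we can take $C=1$ for large $k$. Consequently, for $0<\beta<\alpha$,
$$\|V^N\|_{C^\beta}\le C,\qquad |V^N-V^k|\le Cw_k^\beta\quad(N\ge k),\qquad |DV^k|\le Cw_k^{\beta-1}. \tag{2.2}$$
Constants in almost sure estimates may depend on the realization.

For a map $W$ on $\mathbb R^d$ and a curve $\gamma$ defined on an interval $J$, let
$$[W]_{\gamma,J}=\sup\Big\{\Big|\int_{J'}W(\gamma(t)+y)\,dt\Big|:\ J'\subseteq J\text{ an interval},\ y\in\mathbb R^d\Big\}.$$

**Lemma 2.2** *Let $\eta$ be absolutely continuous on $J=[s,s']$, and let $\Phi(t,y)$ and $D_y\Phi(t,y)$ be continuous. Then*
$$\int_J\Phi(t,\eta(t))\,dt=\int_J\Phi(t,\eta(s))\,dt+\int_J\Big(\int_\tau^{s'}D_y\Phi(t,\eta(\tau))\,dt\Big)\dot\eta(\tau)\,d\tau . \tag{2.3}$$
*In particular, if $W$ is of class $C^1$, then*
$$[W]_{\gamma+\eta,J}\le[W]_{\gamma,J}+[DW]_{\gamma,J}\int_J|\dot\eta|, \tag{2.4}$$
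$$\Big|\int_J\big(W(\gamma+\eta)-W(\gamma)\big)dt\Big|\le[DW]_{\gamma,J}\Big(|\eta(s)|+\int_J|\dot\eta|\Big). \tag{2.5}$$

*Proof.* Write $\Phi(t,\eta(t))-\Phi(t,\eta(s))=\int_s^tD_y\Phi(t,\eta(\tau))\dot\eta(\tau)\,d\tau$ and apply Fubini's theorem. ∎

Fix a nonrandom $C_1$. Call a continuous curve *admissible* if $|\gamma|\le C_1$ and $|\gamma(t)-\gamma(s)|\ge|t-s|/C_1$ for all $s,t$.

**Lemma 2.3** *For each $k$, let $\Gamma_k$ be a list of at most $C_1w_k^{-C_1}$ random curves, defined on nonrandom intervals of length at most $1$ and measurable with respect to $V_0,\dots,V_{k-1}$. Let $\beta<\alpha$. Then almost surely, for all large $k$, all admissible $\gamma\in\Gamma_k$ and all intervals $J$ in the domain of $\gamma$,*
$$[D^mV_k]_{\gamma,J}\le w_k^{\beta-m}(w_k|J|)^{1/2}\qquad(m\le3).$$

*Proof.* Let $w=w_k$ and $\beta<\beta'<\alpha$. It suffices to bound the integral over $J$ itself, and by (2.1) we may assume $|J|>w$.

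Condition on the earlier layers, and fix $\gamma$, $J$ and $y$. Cut $J$ into consecutive pieces of length $2C_1Rw$, the last possibly shorter. The integrals of $D^mV_k(\gamma+y)$ over the even pieces are independent and centered, with $L^q$ norms at most $Cw^{1+\beta'-m}$. The same is true for the odd pieces. By the Marcinkiewicz–Zygmund inequality, the integral over $J$ has $L^q$ norm at most $Cw^{\beta'-m}(w|J|)^{1/2}$. So it exceeds half the asserted bound with probability at most $Cw^{q(\beta'-\beta)}$.

Now restrict $y$ and the endpoints of $J$ to grids of mesh $w^2$. By (2.1), rounding changes the integral by at most $Cw^{1+\beta'-m}$, which is negligible. The number of cases is polynomial in $1/w$, so for large $q$ the Borel–Cantelli lemma applies. ∎

We shall also use the following facts from Young's theory [14, 8]. If $F$ and $G$ are $2/3$-Hölder, the Riemann–Stieltjes integral $\int F\,dG$ exists, and
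$$\Big|\int_s^tF\,dG-F(s)\big(G(t)-G(s)\big)\Big|\le C\|F\|_{C^{2/3}}\|G\|_{C^{2/3}}|t-s|^{4/3}.$$
It is continuous under uniform convergence with bounded Hölder norms, and obeys the usual product and chain rules. Linear equations driven by such paths have unique $2/3$-Hölder solutions, given by variation of constants.

## 3 Extremals of the truncated systems

In Sections 3–5 we assume $\alpha>3/4$. Fix $\beta\in(3/4,\alpha)$, and put
$$\delta=\tfrac12\big(\beta-\tfrac34\big),\qquad \ell_k=w_k^{1/2}.$$
The state and adjoint equations for the medium $V^N$ will together have the form
$$\dot X=P(X,V^N(\gamma))+Q(X,V^N(\gamma))\,DV^N(\gamma)+e(t),\qquad\gamma=\pi X. \tag{3.1}$$
Here $X$ lies in a Euclidean space, $\pi$ is a linear map into $\mathbb R^d$, and $Q(X,z)$ acts linearly on $d'\times d$ matrices. We assume that $P$ and $Q$ are bounded and Lipschitz, that $\pi Q=0$, and that $\pi P$ does not vanish on a given compact set $K$. These data are nonrandom.

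An *$N$-arc* is a solution of (3.1) on a compact interval, with $|e|\le1$ and $|\pi e|\le\ell_N$, such that $(X,V^N(\gamma))$ stays within $w_N^{1/4}$ of $K$. The function $e$ may depend on the medium in any way.

**Theorem 3.1** *Almost surely there exist $k_0$ and $\varepsilon>0$ with the following property. For every $N\ge k_0$, every $N$-arc of duration at most $\varepsilon$, every $k<N$ and every interval $J$ in its domain with $|J|\le\ell_k$,*
$$[D^mV_k]_{\gamma,J}\le w_k^{\beta-m}(w_k|J|)^{1/2}\qquad(m=1,2), \tag{3.2}$$
$$\Big|\int_JQ(X,V^N(\gamma))\,DV_k(\gamma)\,dt\Big|\le\ell_kw_k^\delta . \tag{3.3}$$

*Proof.* A *$k$-model* is a solution $\tilde X$ of (3.1) on $[0,\ell_k]$, with $N=k$ and $e=0$, whose initial point belongs to a grid of mesh $w_k^2$ in a fixed large ball. The curves $\tilde\gamma=\pi\tilde X$ depend only on $V_0,\dots,V_{k-1}$. Choose $\beta'\in(\beta,\alpha)$ and a large $C_1$. By Lemma 2.3, for large $k$ those that are admissible satisfy
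$$[D^mV_k]_{\tilde\gamma,J}\le w_k^{\beta'-m}(w_k|J|)^{1/2}\qquad(m\le3). \tag{3.4}$$

The constants below do not depend on $k_0$ or $\varepsilon$. We first choose $k_0$ large. We then choose $\varepsilon$ so small that (3.2) and (3.3) follow from (2.1) whenever $k<k_0$.

We argue by induction on $N$ and, for a given $N$-arc, by downward induction on $k$. Let $k_0\le k<N$ and $J=[s,s']$. Write $w=w_k$ and $\ell=\ell_k$.

*The finer layers.* For $k<i<N$, a subinterval of $J$ is a union of at most $2\ell/\ell_i$ intervals of length at most $\ell_i$. So (3.3) gives
$$\Big|\sum_{k<i<N}\int_s^tQ\,DV_i(\gamma)\,d\tau\Big|\le C\ell\qquad(t\in J). \tag{3.5}$$
By (3.1) and (2.2), $X$ therefore varies on $J$ by at most $C\ell w^{\beta-1}=Cw^{\beta-1/2}$. Since $\gamma$ is Lipschitz, $V^N(\gamma)$ varies by at most $C\ell^\beta\le Cw^{\beta-1/2}$.

*Choice of a model.* After a translation of time, take a $k$-model with $|\tilde X(s)-X(s)|\le Cw^2$. By (2.2), the point $(\tilde X,V^k(\tilde\gamma))$ stays within $Cw^{\beta-1/2}$ of $(X(s),V^N(\gamma(s)))$. For large $k_0$ we have
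$$w_N^{1/4}+Cw^{\beta-1/2}\le w^{1/4},$$
because $N>k$ and $\beta>3/4$. Thus the model stays within $w^{1/4}$ of one point of $K$, and is a $k$-arc. The velocity of $\tilde\gamma$ is close to the value of $\pi P$ at that point, so $\tilde\gamma$ is admissible.

The induction hypothesis on $N$ applies to the restriction of the model to $J$. Together with (3.4), it gives
$$[D^2V^{k+1}]_{\tilde\gamma,J}\le\sum_{i\le k}w_i^{\beta-3/2}\ell^{1/2}\le\frac{Cw^{2\delta}}{\ell},\qquad[DV_k]_{\tilde\gamma,J}\le\ell . \tag{3.6}$$

*Comparison.* Put
$$\Delta=\sup_J|X-\tilde X|,\qquad\eta=\gamma-\tilde\gamma,\qquad v=|\eta(s)|+\int_J|\dot\eta| .$$
Since $\pi Q=0$, we have $|\dot\eta|\le C(\Delta+w^\beta+w^{\beta-1}v)+\ell$. As $\ell w^{\beta-1}$ is small, integration yields
$$v\le C\ell(\Delta+\ell). \tag{3.7}$$

Let $Q_0=Q(X(s),V^N(\gamma(s)))$. Along both arcs $Q$ is within $Cw^{\beta-1/2}$ of $Q_0$. Replacing $Q$ by $Q_0$ in the integrals that involve the layers $i\le k$ therefore causes an error of at most
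$$C\ell\,w^{\beta-1/2}w^{\beta-1}=C\ell w^{4\delta}. \tag{3.8}$$
Now subtract the integral equations for $X$ and $\tilde X$. The initial values, the terms $P$ and $e$, and the errors (3.5) and (3.8) contribute at most $C\ell$. What remains is
$$Q_0\int_s^t\Big(DV^{k+1}(\gamma)-DV^{k+1}(\tilde\gamma)+DV_k(\tilde\gamma)\Big)d\tau .$$
By (2.5), (3.6) and (3.7), we get $\Delta\le C\ell+Cw^{2\delta}(\Delta+\ell)$. For large $k_0$ it follows that $\Delta\le C\ell$, and hence that $v\le Cw$.

Finally, (2.4) and (3.4) give $[D^mV_k]_{\gamma,J}\le Cw^{\beta'-m}(w|J|)^{1/2}$ for $m=1,2$. This implies (3.2) when $k_0$ is large. By (3.2) and (3.8), the left side of (3.3) is at most $C\ell(w^{2\delta}+w^{4\delta})\le\ell w^\delta$. ∎

**Corollary 3.2** *Almost surely, the $N$-arcs with $N\ge k_0$ and duration at most $T$ are $2/3$-Hölder, with a constant independent of $N$ and of the arc.*

*Suppose that a sequence of such arcs, with $N\to\infty$ and $\sup|e|\to0$, converges uniformly to $X$. Let $\gamma=\pi X$. Then $y\mapsto\int_s^tV(\gamma+y)\,d\tau$ is of class $C^1$. If $A(t)-A(s)$ denotes its derivative at $0$, then $A$ and $X$ are $\beta$-Hölder, and*
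$$X(t)-X(s)=\int_s^tP(X,V(\gamma))\,d\tau+\int_s^tQ(X,V(\gamma))\,dA. \tag{3.9}$$
*Moreover, for all $k$ and all intervals $J$ in the domain,*
$$[D^mV_k]_{\gamma,J}\le Cw_k^{1-m+\delta}\min\{|J|^{2/3},\,|J|+\ell_k\}\qquad(m=1,2). \tag{3.10}$$

Arcs with varying domains are extended by constants, and their domains are assumed to converge.

*Proof.* Constants may now depend on $T$ and $\varepsilon$. Subdividing $J$, and using (3.3) and (2.1), we find for every $N$-arc and $k<N$ that
$$\Big|\int_JQ\,DV_k(\gamma)\,dt\Big|\le Cw_k^\delta\min\{|J|+w_k^{1/2},\ w_k^{-1/4}|J|\}\le Cw_k^\delta|J|^{2/3}.$$
Summing over $k$ proves the first assertion. In the same way, (3.2) and (2.1) give
$$[D^mV_k]_{\gamma,J}\le Cw_k^{\beta-m}\Big(\min\{|J|,(w_k|J|)^{1/2}\}+w_k^{1/4}|J|\Big). \tag{3.11}$$
This implies (3.10). Both bounds pass to the limit for each fixed $k$.

The series $\sum_k\int_s^tDV_k(\gamma+y)\,d\tau$ thus converges uniformly, which proves the $C^1$ property. Summing (3.11) with $m=1$ shows that $A$ is $\beta$-Hölder.

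By dominated convergence in $k$, the primitives of $DV^N$ along the arcs converge uniformly to $A$, up to additive constants. These primitives, and the coefficients $Q$ along the arcs, are bounded in $C^{2/3}$. Continuity of the Young integral gives (3.9). Young's inequality then shows that $X$ is $\beta$-Hölder. ∎

## 4 The maximum principle

Consider the system
$$\dot x=f\big(t,x,u,V(\pi(t,x))\big),\qquad x\in\mathbb R^n,\quad u\in U. \tag{4.1}$$
Here $U$ is a compact metric space, and the linear map $\pi:\mathbb R^{1+n}\to\mathbb R^d$ gives the position in the medium. We assume that $f(t,x,u,z)$ and its first derivatives in $(t,x,z)$ are continuous, and that the sets $f(t,x,U,z)$ are convex. Let
$$h(t,x,p,z)=\max_{u\in U}\ p\cdot f(t,x,u,z).$$

Let $\Omega$ be the open set of points $(t,x,p,z)$, with $p\ne0$, near which $h$ is of class $C^\infty$ and at which $\pi(1,h_p)\ne0$. The last condition is automatic if $t$ is one of the coordinates of $\pi(t,x)$. The system is *regular* if $\Omega=\{p\ne0\}$.

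Given a $C^1$ function $g$ and a closed set $S\subseteq\mathbb R^{1+n}$, we minimize $g(T,x(T))$ over trajectories on intervals $[a,T]$, with $x(a)$ prescribed and $(T,x(T))\in S$. A feasible $\xi:[a,b]\to\mathbb R^n$ is a *local minimizer* if, for some $\rho>0$, it is optimal among the feasible trajectories with $|T-b|\le\rho$ and $\sup|x-\xi|\le\rho$. Here we set $\xi(t)=\xi(b)$ for $t>b$. We write $N_S$ for the limiting normal cone.

**Definition 4.1** An *adjoint vector* along $\xi$ on an interval is a curve $p$ such that
$$Y(t)=\big(t,\xi(t),p(t),V(\pi(t,\xi(t)))\big)$$
belongs to $\Omega$, and the following conditions hold on compact subintervals.

- (A1) The maps $y\mapsto\int_s^tV(\pi(\tau,\xi(\tau)+y))\,d\tau$ are of class $C^1$ near $0$. Writing $A(t)-A(s)$ for their derivatives at $0$, the curves $A$ and $p$ are $2/3$-Hölder.
- (A2) $\dot\xi(t)=h_p(Y(t))$, so that $p(t)\cdot\dot\xi(t)=h(Y(t))$.
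- (A3) $\displaystyle p(t)-p(s)=-\int_s^th_x(Y)\,d\tau-\int_s^th_z(Y)\,dA$.

When $V$ is smooth, (A3) is the classical adjoint equation. Notice that $A$ is determined by $V$ and $\xi$, without reference to the decomposition into layers.

**Theorem 4.2** *Let $V$ be a medium of order $\alpha>3/4$, and fix $f$, $U$, $\pi$ as above. For almost every realization of $V$, the following holds for all $a,b,g,S$ and all local minimizers $\xi$.*

*There exist $\lambda\ge0$ and $\nu\in N_S(b,\xi(b))$, not both zero, and $p_b\in\mathbb R^n$, such that*
$$\lambda\nabla g(b,\xi(b))+\nu=\big(h(Y_b),-p_b\big),\qquad Y_b=\big(b,\xi(b),p_b,V(\pi(b,\xi(b)))\big), \tag{4.2}$$
*and such that the following statements are true.*

*(a) If the system is regular and $-\nabla g(b,\xi(b))\notin N_S(b,\xi(b))$, then there is a nowhere vanishing adjoint vector on $[a,b]$ with $p(b)=p_b$.*

*(b) For any system, if $Y_b\in\Omega$, then there is an adjoint vector with $p(b)=p_b$. Either it is defined on $[a,b]$, or it is defined on an interval $(\tau,b]$ and the curve $Y$ is contained in no compact subset of $\Omega$.*

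*In both cases $A$, $p$ and $\dot\xi$ are locally Hölder of every order less than $\alpha$ on the domain of $p$.*

The case excluded in (a) is the one where the usual conclusions hold trivially, with $\lambda=1$ and $p\equiv0$.

*Proof.* Exhaust $\Omega$ by compact sets $K_i\subseteq\operatorname{Int}K_{i+1}$. Let $X=(t,x,p)$, let $\pi$ act on $X$ through $(t,x)$, and write $\pi_0y=\pi(0,y)$. Define
$$P=(1,h_p,-h_x),\qquad Q\,Z=(0,0,-h_zZ\pi_0),$$
where $Z$ denotes a $d'\times d$ matrix. For each $i$, cut off $P$ and $Q$ outside a neighborhood of $K_i$. We discard the null sets of Corollary 3.2 for all $i$ and for a sequence $\beta\uparrow\alpha$. The rest of the argument is deterministic.

*Approximate problems.* Consider the system
$$\dot x=f\big(t,x,u,V^N(\pi(t,x))\big)+w_N^{2/3}v,\qquad u\in U,\quad|v|\le1 . \tag{4.3}$$
By (2.2), $\xi$ is one of its trajectories when $N$ is large. Take $\rho<b-a$. Among the trajectories of (4.3) with $x(a)=\xi(a)$, $|T-b|\le\rho$ and $\sup|x-\xi|\le\rho$, minimize
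$$g(T,x(T))+N\operatorname{dist}\big((T,x(T)),S\big)^2+(T-b)^2+\int_a^T|x-\xi|^2dt .$$
The velocity sets are compact and convex, so a minimizer $(T_N,x_N)$ exists by Filippov's theorem [2]. Its cost is at most $g(b,\xi(b))$.

The $x_N$ are uniformly Lipschitz. By the closure theorem for convex velocity sets [2], each of their limits is a trajectory of (4.1). Such a limit is feasible and satisfies
$$g(T,x(T))+(T-b)^2+\int_a^T|x-\xi|^2dt\le g(b,\xi(b)).$$
It therefore equals $\xi$. So $T_N\to b$ and $x_N\to\xi$, and the constraints involving $\rho$ are eventually inactive.

Let $s_N$ be a point of $S$ nearest to $(T_N,x_N(T_N))$. The pair $(T_N,x_N)$ remains optimal if the distance to $S$ is replaced by the distance to $s_N$. The classical maximum principle with free terminal point and time [13] applies to this problem, with cost multiplier $1$.

Divide the multipliers by $1+2N|(T_N,x_N(T_N))-s_N|$, and denote the resulting cost multiplier and adjoint by $\lambda_N$ and $p_N$. Along a subsequence,
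$$\lambda_N\to\lambda,\qquad 2N\lambda_N\big((T_N,x_N(T_N))-s_N\big)\to\nu,\qquad p_N(T_N)\to p_b .$$
Then $\nu\in N_S(b,\xi(b))$ and $\lambda+|\nu|=1$. The transversality conditions converge to (4.2).

*Passage to the limit.* Put $Y_N=(t,x_N,p_N,V^N(\pi(t,x_N)))$. For the optimal control value $u$, the nonnegative function $h-p\cdot f(t,x,u,z)$ vanishes at $Y_N(t)$. Whenever $Y_N(t)\in\Omega$, its derivatives in $(x,p,z)$ vanish there too. Hence $(t,x_N,p_N)$ solves (3.1) while $Y_N\in K_i$, with
$$e=\big(0,\ w_N^{2/3}p_N/|p_N|,\ 2\lambda_N(x_N-\xi)\big).$$
For large $N$ it is an $N$-arc on every such interval, and $\sup|e|\to0$.

Suppose $Y_b\in\Omega$. For large $i$ and $N$, let $[\tau_{N,i},T_N]$ be the largest terminal interval on which $Y_N\in K_i$.

If for some $i$ we have $\tau_{N,i}=a$ infinitely often, then Corollary 3.2 and the Arzelà–Ascoli theorem give an adjoint vector on $[a,b]$.

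Otherwise, along a diagonal subsequence, $\tau_{N,i}\to\tau_i$ for every large $i$, and the $p_N$ converge to an adjoint vector on $[\tau_i,b]$ with $Y(\tau_i)\in\partial K_i$. The $\tau_i$ decrease strictly, so we obtain the second alternative of (b).

*Regular systems.* Under the hypotheses of (a), (4.2) forces $p_b\ne0$, so $Y_b\in\Omega$. Let $t_0$ belong to the domain of $p$. By homogeneity, the curves $(t,x_N,p_N/|p(t_0)|)$ satisfy the same equations as before, again with $\sup|e|\to0$.

Apply the Hölder bound of Corollary 3.2 to a set $K_i$ that contains all the relevant points with $1/2\le|p|\le2$. It shows that $1/2\le|p(t)|/|p(t_0)|\le2$ whenever $|t-t_0|$ is smaller than a constant independent of $t_0$. Thus $|p|$ is bounded above and away from zero, and the second alternative of (b) cannot occur. ∎

## 5 The differential of the reference flow

Let $p$ be the adjoint vector of Theorem 4.2, and let $I$ be a compact interval in its domain. Near the graph of $\xi$ over $I$, define the *reference vector field*
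$$f_*(t,x)=h_p\big(t,x,p(t),V(\pi(t,x))\big).$$
It is a selection of the velocity sets of (4.1), and $\xi$ is one of its integral curves. In general it is only Hölder in $x$. Let
$$dZ=h_{px}(Y)\,dt+h_{pz}(Y)\,dA,$$
and let $M_{t,s}$ be the fundamental solution of $dM=dZ\,M$.

**Theorem 5.1** *Every integral curve $x$ of $f_*$ that starts at a time $s\in I$ sufficiently near $\xi(s)$ can be continued to the right end of $I$, and satisfies*
$$x(t)=\xi(t)+M_{t,s}\big(x(s)-\xi(s)\big)+O\big(|x(s)-\xi(s)|^{1+\delta}\big),$$
*uniformly for $s\le t$ in $I$. Moreover, $p(s)=M_{t,s}^\dagger\,p(t)$, where $\dagger$ denotes the transpose.*

*Proof.* Put $\gamma(t)=\pi(t,\xi(t))$ and $\eta=x-\xi$. Work on an interval $[s,t_1]$ on which $\rho=\sup|\eta|$ is small. Then $|\dot\eta|\le C\rho^\beta$, and Taylor's formula gives
$$\dot\eta=h_{px}(Y)\eta+h_{pz}(Y)\big(V(\gamma+\pi_0\eta)-V(\gamma)\big)+O(\rho^{2\beta}). \tag{5.1}$$
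Let
$$\Phi_k(t,y)=V_k(\gamma+\pi_0y)-V_k(\gamma)-DV_k(\gamma)\pi_0y,\qquad\mu_k=w_k^\delta\min\{1,\rho/w_k\}.$$
If $|J|\le\ell_k$ and $|y|\le\rho$, then (3.10) gives
$$\Big|\int_JD_y\Phi_k(t,y)\,dt\Big|\le C\mu_k\min\{|J|^{2/3},\ell_k\}.$$
The integral of $\Phi_k(t,y)$ satisfies the same bound multiplied by $\rho$. Applying (2.3), and subdividing longer intervals, we get for every $J$
$$\Big|\int_J\Phi_k(t,\eta(t))\,dt\Big|\le C\mu_k(\rho+\ell_k\rho^\beta)|J|^{2/3}.$$
Now $\sum_k\mu_k\le C\rho^\delta$ and $\sum_k\mu_k\ell_k\le C\rho^{1/2+\delta}$. By Young's inequality, (5.1) therefore becomes
$$\eta(t)=\eta(s)+\int_s^tdZ\,\eta+\mathcal R(t),\qquad\|\mathcal R\|_{C^{2/3}}\le C\rho^{1+\delta}.$$
Variation of constants yields $|\eta(t)-M_{t,s}\eta(s)|\le C\rho^{1+\delta}$. So $\rho\le C|\eta(s)|$ as long as $\rho$ is below a fixed threshold. By continuity in $t_1$, the threshold is never reached if $\eta(s)$ is small. This proves the expansion.

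Euler's identity gives $p\,h_{px}=h_x$ and $p\,h_{pz}=h_z$. Hence (A3) says that $dp=-dZ^\dagger p$, and $M_{t,s}^\dagger p(t)$ is constant in $t$. ∎

## 6 Below the exponent 3/4

We turn to Example 1.2. A local minimizer is now a curve that minimizes the action among uniformly close curves with the same endpoints.

**Theorem 6.1** *Let $V$ be the fractional Brownian medium on $\mathbb R^2$, with $0<H<3/4$, and let $\sigma=4H/3$. Almost surely, for every local minimizer $\xi:[a,b]\to\mathbb R$ and every compact interval $I\subset(a,b)$ of positive length, the function*
$$G(y)=\int_I\big(V(t,\xi(t)+y)-V(t,\xi(t))\big)dt$$
*satisfies*
$$G(y)=O(|y|^s)\ \text{ as }y\to0\quad\text{if }s<\sigma,\qquad\qquad\limsup_{y\downarrow0}\frac{G(y)}{y^s}=+\infty\quad\text{if }s>\sigma .$$

So (A1) fails on every interval. Also, in coordinates centered on the minimizer, the flow over $I$ of the reference field $(\dot\xi,\frac12\dot\xi^2+V(t,x))$ is
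$$(y,y^0)\mapsto(y,\ y^0+G(y)).$$
Conditions (MD.2)–(MD.6) of [12] force a single-valued multidifferentiable map to be Lipschitz at the base point. This flow therefore has no multidifferential.

We begin the proof with an observation that is valid for all $H$. We may assume that the layers are supported in $(-B,B)^2$. Let $0<\beta<H$. On an interval of length $\tau$, suppose that a curve differs from its chord by $\eta$, and has action no larger than that of the chord. Then
$$\int\dot\eta^2\le C\tau\Big(\tau\int\dot\eta^2\Big)^{\beta/2},\qquad\text{so}\qquad\int\dot\eta^2\le C\tau^{1+2\beta/(2-\beta)}.$$
It follows that a local minimizer is a global minimizer on all sufficiently short intervals. By Campanato's criterion its derivative is Hölder, so in particular it is Lipschitz.

Now fix a small $\kappa>0$. In this section we use the notation
$$\beta=H-\kappa,\qquad\ell_k=w_k^{1-\sigma/2+2\kappa},\qquad\theta_k=\frac{w_k}{\ell_k},\qquad E_k=\ell_k\theta_k^2 ,$$
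so that
$$w_k^\beta(w_k\ell_k)^{1/2}=E_kw_k^{2\kappa},\qquad\theta_k^2=w_k^{\sigma-4\kappa}. \tag{6.1}$$

We identify a function $x$ with the curve $(t,x(t))$. Let $\mathcal S^N$ be the action for the potential $V^N$. An *$N$-minimizer* is a global minimizer of $\mathcal S^N$ on a dyadic interval in $[-B,B]$, with fixed endpoint values in $[-B,B]$. By truncation, it stays in $[-B,B]$. A *$k$-block* is a dyadic interval whose length lies in $[w_k,\ell_k]$.

For each $k$-block in $[-B,B]$, and each pair of endpoint values in a grid of mesh $w_k^{3/\beta}$, choose a $k$-minimizer measurably in $V^k$. These are now our *$k$-models*. Apply Lemma 2.3, with $\Gamma_i$ consisting of the models of all levels $k\le i$. Almost surely, for $i\ge k\ge k_0$, every $k$-model $\tilde x$ satisfies
$$[D^mV_i]_{\tilde x,J}\le w_i^{\beta-m}(w_i|J|)^{1/2}\qquad(m\le3). \tag{6.2}$$

**Lemma 6.2** *Almost surely there exist $k_0$ and $\varepsilon>0$ such that every $N$-minimizer $x$ of duration at most $\varepsilon$, with $k_0\le N\le\infty$, has the following properties.*

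*(i) If $k<N$, $m\le2$, and $J$ is a dyadic interval in its domain with $|J|\le\ell_k$, then $[D^mV_k]_{x,J}\le2w_k^{\beta-m}(w_k|J|)^{1/2}$.*

*(ii) If $k_0\le k<N$ and $J$ is a $k$-block in its domain, then the $k$-model $\tilde x$ on $J$ with the nearest endpoint values satisfies $\int_J|\dot x-\dot{\tilde x}|^2\le E_k$.*

*Proof.* As before, we choose $k_0$ large and then $\varepsilon$ small. Statement (i) follows from (2.1) if $k<k_0$ or $|J|<w_k$. We use induction on finite $N$, and treat $N=\infty$ last.

Let $D_k^2$ be the maximum of $E_k^{-1}\int_J|\dot x-\dot{\tilde x}|^2$ over the blocks in (ii), or $0$ if there are none. By the Cauchy–Schwarz inequality, $\int_J|\dot x-\dot{\tilde x}|\le w_kD_k$. So (2.4) and (6.2) give (i) with $1+D_k$ in place of $2$. It remains to prove that $D_k\le1$.

On a $k$-block $J$, write $x=\tilde x+\chi+\eta$, where $\chi$ is affine and $\eta$ vanishes at the endpoints. Then $|\chi|\le w_k^{3/\beta}$. The induction hypothesis for $\tilde x$, together with (6.1), gives
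$$[D^2V^k]_{\tilde x,J}\le\sum_{i<k}2w_i^{\beta-3/2}\ell_k^{1/2}\le\frac{Cw_k^{2\kappa}}{\ell_k}. \tag{6.3}$$
The first variation of $\mathcal S^k$ vanishes at $\tilde x$. Applying (2.3) to the Taylor remainder of $V^k$, we obtain, for large $k_0$,
$$\mathcal S^k(\tilde x+\eta)-\mathcal S^k(\tilde x)\ge\Big(\frac12-|J|\,[D^2V^k]_{\tilde x,J}\Big)\int_J\dot\eta^2\ge\frac14\int_J\dot\eta^2 .$$

On the other hand, $\mathcal S^N(x)\le\mathcal S^N(\tilde x+\chi)$ on $J$. Removing $\chi$ from both curves leaves the difference of their kinetic energies unchanged. By (2.2), it changes the potentials by $O(w_k^3)$. Since also $\int_J\dot\chi^2\le Cw_k^3$, we get
$$\int_J|\dot x-\dot{\tilde x}|^2\le Cw_k^3+4\Big|\int_J(V^N-V^k)(t,x)\,dt\Big|+4\Big|\int_J(V^N-V^k)(t,\tilde x)\,dt\Big| . \tag{6.4}$$
The right side is at most $C\ell_k$, so $\theta_kD_k$ is bounded. Therefore the numbers
$$Z_k=\sup_{k\le i<N}\frac{\theta_i}{\theta_k}D_i$$
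are finite.

For $i\ge k$, split $J$ into at most $2\ell_k/\ell_i$ dyadic intervals of length at most $\ell_i$. By (6.1) and (6.2), the layer $i$ contributes at most $C\ell_k\theta_i^2w_i^{2\kappa}(1+D_i)$ to (6.4). Thus
$$D_k^2\le Cw_k^{2\kappa}\sum_{k\le i<N}\Big(\frac{\theta_i}{\theta_k}\Big)^2(1+D_i)\le\frac12(1+Z_k)$$
when $k_0$ is large. Apply this at every index $i\ge k$, and use $(\theta_i/\theta_k)Z_i\le Z_k$. The result is $Z_k^2\le\frac12(1+Z_k)$. So $D_k\le Z_k\le1$. ∎

*Proof of Theorem 6.1.* We use countably many values $\kappa\downarrow0$. The interval $I$ is covered by finitely many dyadic intervals on which Lemma 6.2 applies to $\xi$, with $N=\infty$. By (i) and (6.1), $[D^mV_k]_{\xi,I}\le C\theta_k^2w_k^{-m}$ for $m=0,1$. Hence
$$|G(y)|\le C\sum_kw_k^{\sigma-4\kappa}\min\{1,|y|/w_k\}\le C|y|^{\sigma-4\kappa},$$
which proves the upper bound. For the lower bound we show that many small translates of $\xi$ can be improved by a definite amount.

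*Parameters.* Fix an integer $\Lambda$ that bounds $|\dot\xi|$, and let $\Lambda'=10(\Lambda+1)$. The probabilistic statement below is made for all such integers at once. For large $i$, put
$$u=w_i,\quad E=E_i,\quad j=\lceil(1+10\kappa)i\rceil,\quad w=w_j,\quad j'=\lceil(1+80\kappa/\sigma)i\rceil,\quad\varrho=u/w_{j'} .$$
Let $L$ be the dyadic length in $(\ell_i/2,\ell_i]$. Let $q$ be the least power of $2$ exceeding $\varrho^4u^{-60\kappa}$. Then $q\le u^{-C_H\kappa}$, where $C_H$ depends only on $H$. By (6.1),
$$F:=w^{H+1/2}L^{1/2}\ge c\,u^{16\kappa}E . \tag{6.5}$$

On a dyadic interval $J$ of length $L$, let $\varphi$ vanish at the endpoints, equal $\Lambda'w$ on the middle third, and be affine on the other two thirds. Write
$$\Delta_\varphi W(t,x)=W(t,x+\varphi(t))+W(t,x-\varphi(t))-2W(t,x),$$
$$\Psi(\zeta,y)=\sum_{i\le k<j'}\int_J\Delta_\varphi V_k(t,\zeta(t)+y)\,dt .$$
In $\Psi$ we use the layers without the cutoff. This makes no difference near the graph of $\xi$.

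Cut $J$ into $q$ equal pieces. A *test curve* is the sum of an $i$-model on $J$ and a function that is constant on each piece, with values in $u^3\mathbb Z\cap[-3u,3u]$. We keep only the test curves that lie within $w/8$ of some $\Lambda$-Lipschitz function. They depend only on $V_0,\dots,V_{i-1}$. Over all $J\subseteq[-B,B]$, there are at most $u^{-C}(7u^{-2})^q$ of them.

*A Gaussian estimate.* Let $y_m=m\Lambda'u$ for $1\le m\le q^2$. We claim that almost surely, for all large $i$, every test curve $\zeta$ satisfies
$$\Psi(\zeta,y_m)\le-cF\quad\text{for at least a quarter of the indices }m. \tag{6.6}$$

Condition on the earlier layers, and let $\xi'$ be a $\Lambda$-Lipschitz function within $w/8$ of $\zeta$. The graphs of the functions $\xi'+y_m$ are at mutual distance at least $10u$. The variable $\Psi(\zeta,y_m)$ depends only on the white noise within $3u$ of the corresponding graph. So these variables are independent centered Gaussians.

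To bound their variance from below, keep only the layer $j$, and consider its white noise kernel at a point $(t',x',r)$ such that

- $t'$ lies in the middle fifth of $J$,
- $|x'-\xi'(t')-y_m|\le w/8$,
- $w<r\le2w$.

At such a point the two terms containing $\pm\varphi$ vanish, by the choice of $\Lambda'$. In the third term, $\psi\ge1$ whenever $|t-t'|\le w/(8\Lambda+8)$. The kernel thus has absolute value at least $cw^{H-1/2}$ on a set of measure at least $cLw^2$. So the variance is at least $cF^2$.

For a suitable $c$, each of the events in (6.6) therefore has probability at least $1/3$. By Hoeffding's inequality, (6.6) fails for a given $\zeta$ with probability at most $e^{-q^2/72}$. Summing over the test curves and over $i$ proves the claim.

*Replacing $\xi$ by a test curve.* Fix a dyadic interval $I_0\subset\operatorname{Int}I$ on which Lemma 6.2 applies to $\xi$. Let $J\subseteq I_0$ be dyadic of length $L$, and let $\tilde x$ be the $i$-model of (ii).

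Choose the step function so that $|\xi-\zeta|\le u^3$ at the left end of each of the $q$ pieces. By (ii), the variations of $\xi-\zeta$ on the pieces add up to at most $u$, and
$$|\xi-\zeta|\le u^3+(EL/q)^{1/2}\le u^3+u^{1+30\kappa}\le w/8 .$$
So $\zeta$ is a test curve. We claim that, uniformly for small $y$, the actions on $J$ satisfy
$$\mathcal S^\infty(\xi+y+\varphi)+\mathcal S^\infty(\xi+y-\varphi)-2\mathcal S^\infty(\xi+y)=\Psi(\zeta,y)+O(u^{20\kappa}E). \tag{6.7}$$
The left side equals $\int_J\dot\varphi^2\,dt+\int_J\Delta_\varphi V(t,\xi+y)\,dt$. There are three errors to estimate.

1. The kinetic term is at most $Cw^2/L\le Cu^{20\kappa}E$. The layers $k<i$ obey the same bound. Indeed, by (2.3) they contribute at most $Cw^2[D^2V^i]_{\xi,J}$, and $[D^2V^i]_{\xi,J}\le C/\ell_i$ as in (6.3).

2. For $k\ge j'$, apply (i) and (2.4) on the largest $k$-blocks. The layer $k$ contributes at most
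$$C(L\theta_k^2+w\theta_k)\le CE\,\theta_k/\theta_i .$$
The sum over $k\ge j'$ is at most $Cu^{20\kappa}E$, provided that $2\kappa\le\sigma/4$.

3. For $i\le k<j'$, each piece $J'$ has length $L/q\le\ell_k$. By (i),
$$[D^mV_k]_{\xi,J'}\le2(\varrho/u)^mE\,q^{-1/2}.$$
Since $\varphi$ has variation at most $u$, (2.4) bounds $[DV_k]$ on $J'$, along each of the curves $\xi$ and $\xi\pm\varphi$, by $4u^{30\kappa-1}E$. Apply (2.5) on each piece and sum. Replacing $\xi$ by $\zeta$ in all these layers costs at most $Cj'u^{30\kappa}E$.

This proves (6.7). By (6.5), its error term is $o(F)$.

*Conclusion.* By (6.6) and averaging over $m$, there is one index $m$ such that the left side of (6.7), at $y=y_m$, is at most $-cF/2$ for at least a quarter of the intervals $J\subseteq I_0$. On each of these intervals, add to $\xi+y_m$ the better of $\varphi$ and $-\varphi$. The action on $I$ decreases by at least
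$$c|I_0|F/L\ge c\,u^{\sigma+20\kappa}.$$

Next restore the endpoint values of $\xi$ on $I$, by letting the translation fall linearly to zero over a time $y_m$ at each end. Since $\dot\xi$ and $V$ are bounded, this costs $O(y_m)$. The resulting curve is a competitor close to $\xi$. Hence
$$0\le G(y_m)+Cy_m-c\,u^{\sigma+20\kappa},\qquad 0<y_m\le\Lambda'u^{1-2C_H\kappa}.$$
Because $\sigma<1$, the term $Cy_m$ is negligible when $\kappa$ is small. We conclude that
$$G(y_m)\ge c\,y_m^{(\sigma+20\kappa)/(1-2C_H\kappa)}.$$
Given $s>\sigma$, choose $\kappa$ so that this exponent is less than $s$, and let $i\to\infty$. ∎

## 7 Applications

In Example 1.1 we have $h=e^z|p|$ and $\pi(t,x)=x$, so the system is regular. The cost is $g=T$ and the target is $\mathbb R\times\{x_1\}$, so Theorem 4.2(a) applies when $H>3/4$. Almost surely, the unit tangent $\mathbf t=p/|p|$ of every minimum-time trajectory is Hölder of every order less than $H$, and satisfies
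$$d\mathbf t=-e^{V(\xi)}\big(dA-(\mathbf t\cdot dA)\,\mathbf t\big),\qquad A(t)=\nabla_y\Big|_{y=0}\int_a^tV(\xi(\tau)+y)\,d\tau .$$
This is the law of refraction for a medium whose index has no gradient at any point. Zermelo's navigation problem $\dot x=V(t,x)+u$, $|u|\le1$, in a random current of order greater than $3/4$, is regular as well.

For Example 1.2, recall that every local minimizer satisfies $|\dot\xi|\le\Lambda$ for some integer $\Lambda$. Choose a compact convex set $U\subseteq\{u_2\ge u_1^2/2\}$ whose boundary is smooth, has positive curvature, and contains the arc $|u_1|\le\Lambda+1$ of the parabola. The system
$$\dot x=u_1,\qquad\dot x^0=u_2+V(t,x)$$
is regular. The curve $\xi$, together with its running action, is a local minimizer of $x^0(b)$. By (A2) and (A3), the adjoint vector is a constant positive multiple of $(\dot\xi,-1)$. Thus, for $H>3/4$, almost surely every local minimizer obeys Newton's law in the form
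$$\dot\xi(t)-\dot\xi(s)=\frac{d}{dy}\Big|_{y=0}\int_s^tV(\tau,\xi(\tau)+y)\,d\tau .$$
For $H<3/4$, Theorem 6.1 shows that almost surely the right side exists for no local minimizer and no pair $a<s<t<b$.

Finally, consider a system that is not regular:
$$\ddot x=V(t,x,\dot x)+u,\qquad|u|\le1,$$
with $V$ of order greater than $3/4$. Fix the time interval and leave the terminal state free. Take as cost the sum of $\int(1-\sqrt{1-u^2})\,dt$ and a $C^1$ terminal cost. After adding the cost as a state variable and convexifying, the Hamiltonian is
$$h=p_1x_2+p_2z+p_0+\sqrt{p_2^2+p_0^2}.$$
Condition (4.2) forces $\lambda>0$, and then $p_0\equiv-\lambda$ keeps the adjoint vector away from the points where $h$ is not smooth. Theorem 4.2(b) gives an adjoint vector that either reaches the initial time or is unbounded near the left end of its domain. We do not know whether the second possibility occurs along minimizers.
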